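# Minimax-Optimal Offline Reinforcement Learning with Realizability and an ERM Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An offline reinforcement learning problem is realizable if the learner's function class $\mathcal F$ contains the optimal action-value function. Under pushforward concentrability with coefficient $C$, realizability suffices to learn an $\varepsilon$-optimal policy over horizon $H$. The known algorithm, however, compares all pairs of functions in $\mathcal F$ and uses $\widetilde O(C^2H^8\log|\mathcal F|/\varepsilon^4)$ transitions. We give an algorithm that uses $\widetilde O(CdH^4/\varepsilon^2)$ transitions and polynomially many calls to an empirical risk minimization (ERM) oracle, where $d$ is the pseudo-dimension of $\mathcal F$. For finite-horizon problems we prove a matching lower bound against learners with unlimited computation. Thus oracle efficiency is compatible with the minimax rate in all four parameters at once, up to logarithmic factors. The main tool is an oracle-efficient method for predicting signs whose error against a test scales with the variance on the inputs where the test objects. It also gives an oracle-efficient algorithm, with the fast statistical rate, for misspecified regression under covariate shift.

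## 1 Introduction

A warehouse has years of records of its stock, its orders, and the resulting profit, and it wants a better ordering policy without running experiments. The usual approach fits the optimal action-value function $Q^\star$ within a class $\mathcal F$ and acts greedily. The natural assumption is *realizability*, $Q^\star\in\mathcal F$. Standard analyses of fitted Q-iteration need much more, namely that $\mathcal F$ is closed under Bellman backups, and enlarging the class can destroy this property.

Xie and Jiang (2021) showed that realizability is enough if the distribution $\mu$ of the logged state-action pairs covers every transition:
$$P(s'\mid s,a)\le C\,\mu(s',a')\qquad\text{for all }s,a,s',a'. \tag{1}$$
This condition is called *pushforward concentrability*. Their algorithm, BVFT, has two costs that they point out. Its sample size is quartic in $1/\varepsilon$, which also inflates the dependence on $C$ and on the horizon. It also enumerates $\mathcal F$, so it cannot train a large model. Two questions follow.

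1. *Can the enumeration be replaced by polynomially many calls to a supervised learning oracle?*
2. *Can such an algorithm be as economical with data as the best unrestricted learner, in its dependence on coverage, dimension, horizon, and accuracy?*

We answer the first question positively for both discounted and finite-horizon problems, and the second positively for finite-horizon problems.

### 1.1 Main results

Rewards lie in $[0,1/H]$, where $H$ is the number of steps or, in a discounted problem, $1/(1-\gamma)$. Values therefore lie in $[0,1]$. The oracle solves weighted classification over thresholded members of the class (Definition 2.1). The notation $\widetilde O$ hides factors polylogarithmic in the parameters, including $1/\delta$.

**Theorem 1.1 (Offline reinforcement learning).** *Assume pushforward concentrability with coefficient $C$, and realizability by classes of pseudo-dimension at most $d$.*

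*(a) Upper bound. Given $\varepsilon,\delta\in(0,1)$, Algorithm 2 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses $\widetilde O(CdH^3/\varepsilon^2)$ transitions per step in a finite-horizon problem, and $\widetilde O(CdH^4/\varepsilon^2)$ transitions in total in a discounted problem. The number of oracle calls and other operations is polynomial in $C,d,H,1/\varepsilon,\log(1/\delta)$, and the number of actions. The policy is greedy with respect to members of the classes.*

*(b) Lower bound. There is an absolute constant $c>0$ with the following property. Let $C\ge14$, $d\ge8$, $H\ge1/c$, and $\varepsilon\le c/\log^{3/2}(dH)$. A learner that returns an $\varepsilon$-optimal policy with probability at least $2/3$ on every such finite-horizon problem needs at least*
$$\frac{c\,CdH^3}{\varepsilon^2\log^3(dH)}$$
*transitions per step. This holds with two actions and unlimited computation.*

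A finite class has $d\le\log_2|\mathcal F|$. In the realizable setting of Xie and Jiang, part (a) therefore replaces their factor $C^2H^8/\varepsilon^4$ by its square root while removing the enumeration. Part (b) concerns finite horizons only, and we do not claim that the exponent of $H$ is optimal for discounted problems.

The regression step behind part (a) also applies on its own.

**Theorem 1.2 (Misspecified regression under covariate shift).** *Let $x\sim\mu$, $y\in[0,1]$, and $\bar y(x)=\mathbb E[y\mid x]$. Suppose that $\|f^\circ-\bar y\|_\infty\le b$ for a known $b$ and some $f^\circ$ in a class of pseudo-dimension $d$. From $n$ examples one can construct a predictor $p$ such that, with probability at least $1-\delta$, for all $C\ge1$ and all distributions $\nu\le C\mu$,*
$$\|p-\bar y\|_{L_2(\nu)}\le 2b+\widetilde O\bigl(\sqrt{Cd/n}\bigr).$$
*Constructing $p$ and evaluating it at a point take $\mathrm{poly}(n,\log(1/\delta))$ oracle calls and other operations.*

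### 1.2 Related work

**Realizability in offline reinforcement learning.** Chen and Jiang (2019) analyzed value-based methods under Bellman completeness and conjectured that realizability alone is insufficient. Foster et al. (2022) proved this when the data only cover the occupancies of all policies, so a stronger condition such as (1) is needed. Jia et al. (2024) related the obstruction to state aggregation, and Liu, Snyder, and Wei (2026) proved lower bounds under partial coverage. BVFT is the closest result to ours. For policy evaluation, Liu et al. (2025) obtained an $\varepsilon^{-2}$ rate under a singular-value condition, again by enumerating pairs.

**Misspecified regression.** Amortila, Cao, and Krishnamurthy (2024) showed that least squares can have squared error $\Omega(Cb^2)$ in the setting of Theorem 1.2. By comparing functions only where they disagree substantially, they obtained $17b^2+O(C\log(|\mathcal F|/\delta)/n)$, and they left computational efficiency open. Our tests likewise look only at large disagreements.

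**Learning against many tests.** Tosh and Hsu (2022) obtained multi-group guarantees that scale with the mass of each group, by enumerating the tests. Okoroafor (2026a) obtained oracle-efficient multicalibration by running an ERM-based online learner over the tests, estimating its mean prediction from auxiliary draws, and choosing forecasts that cancel its gain. Algorithm 1 uses this scheme. Such cancellation goes back to Foster and Vohra (1998) and to sleeping experts (Freund et al., 1997). For multi-group learning with an ERM oracle, Okoroafor (2026b) bounds the mass-weighted excess risk by $\widetilde O(\sqrt{d/n})$. We need a bound that shrinks with both the disagreement mass and the variance.

Our online learner uses random playout (Rakhlin, Shamir, and Sridharan, 2012) with a comparator-dependent penalty (Foster, Rakhlin, and Sridharan, 2015). As in Daskalakis and Golowich (2024), the intermediate predictors call the oracle when they are evaluated.

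### 1.3 Technical overview

**Obstacles.** Without completeness, each Bellman backup is a misspecified regression problem. If the regression multiplies the error by a constant larger than one, the final error is exponential in $H$. So when the mean target lies in a band around $Q^\star$, we must predict inside almost the same band. Since the next backup can amplify the mass of a mistake by $C$, a guarantee of order $\sqrt{d/n}$ would require $n\gtrsim C^2$. Ignoring variances would cost a further factor $H$.

**Our approach.** We locate each prediction by binary search. At each comparison, a function $f\in\mathcal F$ objects if the search moves away from the band around $f$. We choose directions so that no function gains much from its objections (Theorem 3.1). This takes three steps.

First, a random playout supplies a potential that is computable with the oracle. The size of its noise should match the unknown variance, so we learn a variance proxy.

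Second, the proxy is correct only on average. We therefore abstain wherever the potential is unusually curved. Each abstention lowers a nonnegative potential, which lets us halve the undecided mass and repeat.

Third, the resulting bound charges a test wherever it could object. A multiplicative reweighting, run for logarithmically many epochs, charges it only where it does object.

Finally, the band has a width that is concave in the value. A backup then leaves a margin proportional to the variance, which pays for the variance term. This is a pointwise use of the total-variance argument of Azar, Munos, and Kappen (2013).

**The lower bound.** An error of order $\sqrt{Cd/(Hn)}$ per step accumulates over $H$ steps. Hidden state types then force the policy to act on the accumulated error $\Omega(H)$ times.

### 1.4 Paper organization

Section 2 defines the model. Section 3 solves the sign prediction problem, and Section 4 derives the regression guarantees. Section 5 proves Theorem 1.1(a) and sketches the proof of part (b). Section 6 lists open problems. Appendices A and B contain the two deferred proofs.

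## 2 Setting and definitions

**Offline reinforcement learning.** State and action spaces are finite but arbitrarily large. A finite-horizon problem has steps $h=1,\dots,H$, kernels $P_h$, and an initial distribution $d_1$. For such problems we set $\gamma=1$. For a function $p$ of state-action pairs, let $V_p(s)=\max_ap(s,a)$. The optimal values satisfy
$$Q_h^\star(s,a)=\mathbb E[r+\gamma V^\star_{h+1}(s')\mid s,a],\qquad V_h^\star=V_{Q^\star_h},\qquad V^\star_{H+1}=0.$$
For each $h$ the learner receives independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu_h$. Realizability means that $Q_h^\star\in\mathcal F_h$, a class of $[0,1]$-valued functions. Pushforward concentrability means that $P_{h-1}(s'\mid s,a)\le C\mu_h(s',a')$ and $d_1(s')\le C\mu_1(s',a')$ for all arguments. The learner knows $C$, $d$, and $H$.

A discounted problem has a single $P$, $\mu$, and $\mathcal F$, and we drop the step index. Policies are Markov and may be randomized. A policy is $\varepsilon$-optimal if its expected return $J(\pi)$ is at least $J^\star-\varepsilon$.

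We use coverage only through the following consequence. If $s$ is a step-$h$ state drawn from $d_1$, from a transition, or from a mixture of these, then every $\phi\ge0$ satisfies
$$\mathbb E\max_a\phi(s,a)\le\sum_{s,a}\Pr(s)\,\phi(s,a)\le C\,\mathbb E_{\mu_h}\phi. \tag{2}$$
We also use the performance difference identity
$$J^\star-J(\pi)=\sum_{h\ge1}\gamma^{h-1}\,\mathbb E_\pi\bigl[V^\star_h(s_h)-Q^\star_h(s_h,a_h)\bigr]. \tag{3}$$

**Definition 2.1 (Weighted ERM oracle).** The oracle for $\mathcal F$ receives points $x_i$, thresholds $\theta_i$, and real weights $c_i$. It returns some $f\in\mathcal F$ maximizing $\sum_ic_i\mathbf 1\{f(x_i)\ge\theta_i\}$. Returned functions can be evaluated at any point.

This is weighted ERM for the classifiers $(x,\theta)\mapsto\mathbf 1\{f(x)\ge\theta\}$. Their VC dimension is the pseudo-dimension of $\mathcal F$. We count real arithmetic at unit cost.

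## 3 Sign prediction against a class of tests

Let $(x,Z)$ be a random example with $Z\in[-1,1]$. For a function $g$ of an input and a sign, write $|g|(x)=g(x,+1)+g(x,-1)$. A *test* is such a function with values in $[0,1]$, and $g(x,\sigma)$ is the strength of its objection to the sign $\sigma$. A *rule* is a nonnegative function $u$ with $|u|\equiv1$. For any nonnegative $u$, define
$$\operatorname{gain}(g,u)=\mathbb E\sum_{\sigma=\pm1}u(x,\sigma)\,g(x,\sigma)\,(-\sigma Z).$$

Fix $n\ge2$. Let $\mathcal G$ be a class of tests with at most $\exp(D)$ restrictions to any $n+1$ inputs, where $D\ge1$. Assume an oracle that maximizes weighted sums of test values over $\mathcal G$. Multiplying the tests by a known $[0,1]$-valued function, averaging over the sign, or adding a constant number of known tests preserves the oracle and increases $D$ by $O(1)$. We always include the zero test.

When an expectation involves a learned function, it also averages over the training examples and random seeds.

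**Theorem 3.1 (Localized guarantee).** *Let $\lambda\in(0,1]$. From $\widetilde O(n)$ examples one can construct a rule $u$ such that every fixed $g\in\mathcal G$ satisfies*
$$\mathbb E\sum_\sigma u(x,\sigma)\,g(x,\sigma)\bigl(-\sigma Z-\lambda(Z^2+\lambda)\bigr)\le\widetilde O\Bigl(\frac D{\lambda n}\Bigr).$$
*Construction takes $\widetilde O(n^4)$ oracle calls, and evaluation at a point takes $\widetilde O(n^3)$.*

### 3.1 One pass with abstention

The basic procedure receives input points $x_1,\dots,x_N$, whose labels are then revealed in order. Its parameters are a variance proxy $v$ with values in $[v_0,1]$, a penalty $\lambda\le v_0$, and a threshold $\Theta\in(0,\infty]$.

Let $c_0=1/1280$ and $K=1+\lceil\log_4(1/v_0)\rceil$. Let $\zeta$ take each of the values $\pm2^k$ with probability $4^{-k-1}$, for $0\le k<K$, and be zero otherwise. Define the score and the playout
$$S_t(g)=\sum_{s\le t}z_s\,g(x_s,\sigma_s)-c_0\lambda\sum_{s\le N}v(x_s)|g|(x_s),\qquad R_t(g)=\sum_{s>t}\sqrt{v(x_s)}\,\zeta_s\,g(x_s,\sigma'_s).$$
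The $\zeta_s$ are independent copies of $\zeta$, and the $\sigma'_s$ are independent uniform signs.

**Algorithm 1 (One pass).** For $t=1,\dots,N$:

1. Draw $9N^2$ copies of $R_t$. Let $\hat\phi_\sigma(z)$ be the average, over these copies, of
$$\max_g\{S_{t-1}(g)+R_t(g)+z\,g(x_t,\sigma)\}-\max_g\{S_{t-1}(g)+R_t(g)\}.$$
Let $q_\sigma$ be the average of $g(x_t,\sigma)$ at the maximizers returned for the second maximum.
2. Compute $\Delta_t=\mathbb E_{\sigma',\zeta}\,\hat\phi_{\sigma'}(\sqrt{v(x_t)}\,\zeta)$. If $\Delta_t>\Theta$, *abstain*: set $u_t=0$, $z_t=0$, and $\sigma_t=1$.
3. Otherwise set $u_t(\sigma)=q_{-\sigma}/(q_{+1}+q_{-1})$, or $1/2$ if the denominator is zero. Draw $\sigma_t\sim u_t$, read $Z_t$, and set $z_t=-c_0\sigma_tZ_t$.

A pass on $N-1$ training examples defines a function as follows. Fix a uniformly random position $t\in[N]$ and a random tape. Given $x$, insert it at position $t$ among the training inputs, run Algorithm 1, and let $u(x,\cdot)=u_t$. This does not require the label of $x$, and it takes $O(KN^3)$ calls.

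**Lemma 3.2 (One pass).** *With $n$ examples, a pass achieves each of the following for every fixed $g\in\mathcal G$.*

*(a) If $Z\in\{-1,0,1\}$ and $\lambda\le1$, it returns a rule $u$ with*
$$\mathbb E\operatorname{gain}(g,u)\le\lambda\,\mathbb E[|g|Z^2]+O(D/(\lambda n)).$$

*(b) Suppose that all tests vanish outside a set $A$. Let $\rho\in(0,1]$ and $\lambda\le v_0$, and write $M=\mathbb E[\mathbf 1_A(1+4Z^2/v)]$. The pass abstains on a set $A'\subseteq A$ and satisfies*
$$\mathbb E\Pr(A')\le\frac\rho4+\frac M{160},\qquad \mathbb E\operatorname{gain}(g,u)\le\lambda\,\mathbb E[|g|v]+\Bigl(1+\frac M\rho\Bigr)\widetilde O\Bigl(\frac D{\lambda n}\Bigr).$$

The proof is in Appendix A. Every pass below uses fresh examples and seeds, so the lemma applies conditionally on all earlier passes.

### 3.2 Adapting to the variance

We need a proxy that is large enough on average, but not too large on any test.

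**Lemma 3.3 (Variance proxy).** *Let $v_0\in(0,1]$, $J=2+\lceil\log_{4/3}(1/v_0)\rceil$, and let $A$ be a known set. For a number $\xi$ with $1/n\le\xi=O(JD/n)$, one can construct from $J$ passes a function $v$ with values in $[v_0,1]$ such that every fixed $g\in\mathcal G$ satisfies*
$$\mathbb E[\mathbf 1_AZ^2/v]\le9\Pr(A)+4\xi/v_0,\qquad \mathbb E[|g|v]\le6J\,\mathbb E[|g|(Z^2+v_0)]+12J\xi.$$

*Proof.* Start from the constant function $v_0$. Given $v_j$, replace each label by $+1$ with probability $Z^2/2$, by $-1$ with probability $v_j(x)/2$, and by $0$ otherwise. The new label has conditional mean $(Z^2-v_j)/2$ and second moment $(Z^2+v_j)/2$.

Apply Lemma 3.2(a) with penalty $1/J$ to the tests
$$\mathbf 1\{\sigma=+1\}\,|g|/2\quad(g\in\mathcal G),\qquad \mathbf 1\{\sigma=-1\}\,\mathbf 1_Av_0/v_j.$$
Let $\xi$ bound the additive error, and let $\tau(x)$ be the probability that the resulting rule assigns to $+1$. Set $v_{j+1}=\min\{1,(1+\tau)v_j\}$.

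Write $G_j=\mathbb E[|g|v_j]$. The first kind of test gives
$$\mathbb E[|g|\tau(v_j-Z^2)]\le J^{-1}\mathbb E[|g|(v_j+Z^2)]+4\xi.$$
Hence $G_{j+1}\le(1+1/J)G_j+2\mathbb E[|g|Z^2]+4\xi$. Since $(1+1/J)^J\le3$, the second claim holds for $v=v_J$.

Write $M_j=\mathbb E[\mathbf 1_AZ^2/v_j]$. The additional test gives
$$\mathbb E[\mathbf 1_A(1-\tau)Z^2/v_j]\le2\Pr(A)+M_j/J+2\xi/v_0.$$
Moreover $1/(1+\tau)\le\frac12+\frac{1-\tau}2$, and capping at one adds at most $\Pr(A)$ to $M_{j+1}$. Therefore $M_{j+1}\le\frac34M_j+2\Pr(A)+\xi/v_0$. Since $M_0\le\Pr(A)/v_0$, the first claim follows. ∎

**Lemma 3.4 (Removing abstention).** *For $\lambda\in(0,1]$, one can construct from $\widetilde O(1)$ passes a rule $u$ such that every fixed $g\in\mathcal G$ satisfies*
$$\mathbb E\operatorname{gain}(g,u)\le\lambda\,\mathbb E[|g|(Z^2+\lambda)]+\widetilde O(D/(\lambda n)).$$

*Proof.* Take $v_0=\lambda$, with $J$ and $\xi$ as in Lemma 3.3. Let $I=O(\log n)$ be the least nonnegative integer with $2^{-I}<6\xi/\lambda$. Let $A_0$ be the whole input space.

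For $i=0,\dots,I-1$, first construct a proxy $v$ for $A_i$. Then apply Lemma 3.2(b) to the tests $g\mathbf 1_{A_i}$, with $\rho=2^{-i}$ and penalty $\lambda/(6IJ)$. Call the output $u^{(i)}$ and its abstention set $A_{i+1}$.

Suppose inductively that $\mathbb E\Pr(A_i)\le2^{-i}$. Lemma 3.3 gives
$$\mathbb EM\le37\cdot2^{-i}+16\xi/\lambda\le40\cdot2^{-i}.$$
The bounds in Lemma 3.2(b) are affine in $M$. Taking expectations therefore gives $\mathbb E\Pr(A_{i+1})\le2^{-i-1}$ and
$$\mathbb E\operatorname{gain}(g\mathbf 1_{A_i},u^{(i)})\le\frac\lambda I\,\mathbb E[|g|(Z^2+\lambda)]+\widetilde O(D/(\lambda n)).$$
Let $u$ equal $u^{(i)}$ on $A_i\setminus A_{i+1}$ and be uniform on $A_I$. Sum the last display over $i$. The set $A_I$ contributes at most $\mathbb E\Pr(A_I)<6\xi/\lambda$. ∎

### 3.3 Localizing the penalty

Lemma 3.4 charges a test for both signs. We now weight each sign by its probability under the final rule.

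*Proof of Theorem 3.1.* Start from $\omega_0\equiv1/(2n)$, and let $T=\lceil2\log_{3/2}(2n)+\log_2n\rceil$. For $j=0,\dots,T-1$, define
$$e_j(x,\sigma)=\min\{\omega_j(x,\sigma),\ 1-|\omega_j|(x)\}.$$
Apply Lemma 3.4 with penalty $\lambda/T$ to the tests $ge_j$. Call the result $u_j$, and set $\omega_{j+1}=\omega_j+e_ju_j$. The weights are nondecreasing and satisfy $|\omega_j|\le1$.

Fix $x$. In each epoch some sign has $u_j(x,\sigma)\ge1/2$. Either its weight grows by a factor of at least $3/2$, or the deficit $1-|\omega_j|(x)$ at least halves. The first case occurs at most $2\log_{3/2}(2n)$ times. Thus $1-|\omega_T|\le1/n$ everywhere. Assign the remaining mass to $+1$ to obtain a rule $u\ge\omega_T$.

The initial and leftover masses total at most $2/n$, so
$$\operatorname{gain}(g,u)\le\frac2n+\sum_{j<T}\operatorname{gain}(ge_j,u_j).$$
Since $e_j\le u$ pointwise, Lemma 3.4 bounds the expectation of each summand by
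$$\frac\lambda T\,\mathbb E\sum_\sigma u(x,\sigma)g(x,\sigma)(Z^2+\lambda)+\widetilde O(D/(\lambda n)).$$
Summing proves the inequality.

There are $\widetilde O(1)$ passes in all. Evaluating one at $x$ requires the outputs of earlier passes only at $x$ and at its own training inputs. We compute the latter values once, in order, and store them. A new evaluation then runs each pass once, which gives the stated numbers of calls. ∎

## 4 Regression into a band

Binary search turns Theorem 3.1 into a regression method that stays close to a prescribed band.

**Proposition 4.1.** *Let $y\in[0,1]$ and $\lambda\in(0,1/2]$. Let $w\ge0$ be a known function for which $t\mapsto t\pm w(t)$ are continuous and increasing on $[0,1]$. Suppose that some $f^\circ\in\mathcal F$ satisfies, for every $x$,*
$$|\bar y(x)-f^\circ(x)|+2\lambda\bigl(\operatorname{Var}(y\mid x)+\lambda\bigr)\le w(f^\circ(x)). \tag{4}$$
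*From $\widetilde O(n)$ examples one can construct a $[0,1]$-valued function $p$ such that, with probability at least $1-\delta$,*
$$\mathbb E_x\bigl(|p-f^\circ|-w(f^\circ)\bigr)_+\le\widetilde O(d/(\lambda n)).$$
*The oracle costs are those of Theorem 3.1.*

*Proof.* Write $L_f=f-w(f)$ and $U_f=f+w(f)$, and let $[L,U]$ be the band of $f^\circ$. At every $x$ we bisect $[0,1]$ for $\lceil\log_2n\rceil$ stages. Let $\theta_j(x)$ be the midpoint at stage $j$. Apply Theorem 3.1, on fresh examples, to $Z=y-\theta_j(x)$ and the tests
$$g_f(x,-1)=\mathbf 1\{L_f(x)\ge\theta_j(x)\},\qquad g_f(x,+1)=\mathbf 1\{U_f(x)<\theta_j(x)\}.$$
By monotonicity these are thresholds of $f$ and complements of thresholds. Hence Definition 2.1 supplies the oracle, and the Sauer–Shelah lemma gives $D=O(d\log n)$.

Draw $\sigma_j(x)$ from the resulting rule, using one uniform seed for all $x$. Keep the upper half of the interval if $\sigma_j(x)=+1$, and the lower half otherwise.

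If $\theta_j\le L$, then (4) and $\lambda\le1/2$ imply
$$\mathbb E[Z-\lambda(Z^2+\lambda)\mid x]\ge\frac{\bar y-\theta_j}2-\lambda\bigl(\operatorname{Var}(y\mid x)+\lambda\bigr)\ge\frac{L-\theta_j}2.$$
The case $\theta_j>U$ is symmetric. Define
$$E_j=\mathbf 1\{\sigma_j=-1\}(L-\theta_j)_++\mathbf 1\{\sigma_j=+1\}(\theta_j-U)_+.$$
Theorem 3.1, applied to $g_{f^\circ}$, gives $\mathbb EE_j\le\widetilde O(d/(\lambda n))$.

Let $p$ be the midpoint of the last interval. If its right endpoint is below $L\le1$, that endpoint is some $\theta_j$ with $\sigma_j=-1$. The left endpoint is treated in the same way. Hence $\operatorname{dist}(p,[L,U])\le1/n+\sum_jE_j$, and the expected distance is at most some $R=\widetilde O(d/(\lambda n))$.

To raise the confidence, take the pointwise median of an odd number $k=O(\log(2/\delta))$ of independent copies. Call a copy good if its mean distance is at most $10R$. By Markov's and Hoeffding's inequalities, at least $3k/4$ copies are good with probability at least $1-\delta$. At each $x$, at least $k/4$ good copies are then as far from the band as the median is. So the median has mean distance at most $40R$. ∎

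*Proof of Theorem 1.2.* Let $B=[f^\circ-b,f^\circ+b]$, and let $\lambda_k=2^{-k}$ for $1\le k\le T=\lceil\log_2n\rceil$. Condition (4) holds with penalty $\lambda_k$ and $w\equiv b+2\lambda_k$. Split the sample among these $T$ problems. By Proposition 4.1 and Markov's inequality, with probability at least $1-\delta$ we obtain functions $p_k$ with
$$\Pr_x\{\operatorname{dist}(p_k,B)>3\lambda_k\}\le\widetilde O(d/(\lambda_k^2n)).$$
Say that level $k$ fails at $x$ if this event occurs. Level one never fails.

Set $\tilde p_1=p_1$, and let $\tilde p_{k+1}$ be $p_{k+1}$ clipped to $[\tilde p_k-3\lambda_k,\tilde p_k+3\lambda_k]$. Clipping to an interval that meets $B$ does not increase the distance to $B$. So $\operatorname{dist}(\tilde p_k,B)\le3\lambda_k$ as long as no level has failed. If the first failure is at level $k+1$, then
$$\operatorname{dist}(\tilde p_T,B)\le3\lambda_k+\sum_{j\ge k}3\lambda_j\le18\lambda_{k+1}.$$
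Summing over the levels gives $\mathbb E_\mu\operatorname{dist}(\tilde p_T,B)^2\le\widetilde O(d/n)$. Finally, $|\tilde p_T-\bar y|\le2b+\operatorname{dist}(\tilde p_T,B)$ and $\nu\le C\mu$. ∎

## 5 Offline reinforcement learning

### 5.1 One Bellman backup

Set
$$\kappa=\frac\varepsilon{40H},\qquad \beta=\frac\kappa{CH},\qquad w_b(t)=b+\kappa(1-t^2).$$
Both maps $t\mapsto t\pm w_b(t)$ are increasing on $[0,1]$. Call a $[0,1]$-valued function $p$ *$b$-accurate at step $h$* if
$$\mathbb E_{\mu_h}\bigl(|p-Q_h^\star|-w_b(Q_h^\star)\bigr)_+\le\beta.$$

**Lemma 5.1 (One backup).** *Let $p$ be $b$-accurate at step $h+1$. At the last step of a finite-horizon problem, take $p=0$ and $b=0$. From $\widetilde O(d/(\kappa\beta))$ fresh step-$h$ transitions one can construct, with probability at least $1-\delta$, a function that is $b'$-accurate at step $h$, where*
$$b'=(1+\kappa)\gamma b+4\kappa/H.$$

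*Proof.* Write $x=(s,a)$, $Q=Q^\star_h(x)$, and $V=V^\star_{h+1}(s')$. Let
$$y=\min\{1,r+\gamma V_p(s')\},\qquad y^\star=r+\gamma V\in[0,1].$$
It suffices to verify (4) for $f^\circ=Q_h^\star$, $w=w_{b'}$, and $\lambda=\kappa/4$.

Let $\phi=(|p-Q^\star_{h+1}|-w_b(Q^\star_{h+1}))_+$. Monotonicity of $t\pm w_b(t)$ gives
$$|V_p(s')-V|\le w_b(V)+\max_{a'}\phi(s',a').$$
Since $(y^\star)^2-\gamma^2V^2=r(y^\star+\gamma V)\le2/H$, we have
$$\gamma(1-V^2)\le1-\gamma^2V^2\le1-(y^\star)^2+2/H.$$
Put $m=\mathbb E[|y-y^\star|\mid x]$ and $v^\star=\operatorname{Var}(y^\star\mid x)$. The last two displays and (2) give
$$m\le\gamma b+\kappa(1-Q^2-v^\star)+3\kappa/H. \tag{5}$$
In particular $m\le\gamma b+4\kappa$. Also $\operatorname{Var}(y\mid x)\le2v^\star+2m$, because $|y-y^\star|\le1$. By (5), the left side of (4) is therefore at most
$$m+\kappa v^\star+\kappa m+\frac{\kappa^2}8\le\kappa(1-Q^2)+(1+\kappa)\gamma b+\frac{3\kappa}H+5\kappa^2\le w_{b'}(Q).\qquad∎$$

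### 5.2 The complete algorithm

**Algorithm 2.**

1. In a finite-horizon problem, start from $p_{H+1}=0$ and $b=0$, and apply Lemma 5.1 to obtain $p_H,\dots,p_1$. In a discounted problem, start from $p=0$ and $b=1$, apply the lemma $O(H\log(1/\kappa))$ times, and keep the last function.
2. For each retained function $p$, draw $\widetilde O(d/\beta)$ fresh state-action pairs $x_i$ from its step, and independent uniform numbers $t_i\in[0,1]$. With one oracle call, find a member $f$ of the class that minimizes
$$\sum_i\Bigl(\mathbf 1\{f(x_i)\ge p(x_i)+6\kappa+t_i\}+\mathbf 1\{f(x_i)<p(x_i)-6\kappa-t_i\}\Bigr).$$
3. Return the policy that is greedy for these members.

*Proof of Theorem 1.1(a).* Divide the failure probability equally among the calls in steps 1 and 2. For a finite horizon, the recursion gives $b\le4\kappa(1+\kappa)^H\le5\kappa$. For a discounted problem, $(1+\kappa)\gamma\le1-39/(40H)$, so $b\le5\kappa$ after the stated number of backups. Every retained $p$ thus satisfies
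$$\mathbb E_\mu(|p-Q^\star|-6\kappa)_+\le\beta.$$

The loss in step 2 is zero-one valued and has mean $\mathbb E_\mu(|f-p|-6\kappa)_+$. The loss class has VC dimension $O(d)$. We use the standard relative-deviation bound (Vapnik, 1998): for such a class, with probability at least $1-\delta$, ERM on $k$ examples has risk at most twice the optimum plus $O((d\log k+\log(1/\delta))/k)$. The selected $f$ therefore has risk at most $3\beta$, and
$$\mathbb E_\mu(|f-Q^\star|-12\kappa)_+\le4\beta.$$
By (2), $\mathbb E_\pi\max_a|f-Q^\star|(s_h,a)\le16\kappa$ at every step. A greedy action loses at most twice this maximum. By (3), the suboptimality is at most $32H\kappa\le\varepsilon$.

Each backup uses $n=\widetilde O(d/(\kappa\beta))=\widetilde O(CdH^3/\varepsilon^2)$ transitions. Its targets require one evaluation of the previous function per transition and action, and are then stored. Each evaluation costs $\widetilde O(n^3)$ calls, so the total work is polynomial. ∎

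### 5.3 Optimality among all learners

The proof of Theorem 1.1(b) is in Appendix B. It combines hidden state types, as in Foster et al. (2022) and Jia et al. (2024), with moment matching for $L_1$ norms, as in Lepski, Nemirovski, and Spokoiny (1999).

*Proof sketch.* There are $\Theta(d)$ *engine* states at each step. Their optimal value is a weighted sum of absolute values of small parameters, and a hidden bit decides whether this sum is above or below a known reference. At a *chooser* state, the better action is that bit. A hidden quarter of the choosers lead almost only to each other, so a policy faces this choice $\Omega(H)$ times. The remaining choosers cancel every trace of this structure in the data.

## 6 Discussion

Under realizability and pushforward concentrability, finite-horizon offline reinforcement learning reduces to weighted classification with only a polylogarithmic loss in data. The reduction works because an error of order $d/(\lambda n)$, localized to the actual objections of a test, pays for the distribution shift only once.

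Three questions remain. First, the discounted algorithm draws fresh data for every backup. Can it reuse the data and save a factor $H$? Second, the number of oracle calls is a large polynomial. Can it be made nearly linear in the sample size? Third, weighted classification is NP-hard for many classes. For which explicit classes is the rate of Theorem 1.1 attainable in polynomial time?

## A Proof of the one-pass guarantee

We prove Lemma 3.2. Run Algorithm 1 on $N\le n+1$ independent examples. Define
$$\Phi_t=\mathbb E_{R_t}\max_g\{S_t(g)+R_t(g)\}.$$
The zero test shows that $\Phi_t\ge0$. Direct calculation gives $\mathbb E|\zeta|\le1$, $\mathbb E\zeta^2=K/2$, and $v_0^{-1/2}\le2^{K-1}\le2v_0^{-1/2}$.

*The initial potential.* Let $\eta=c_0\lambda/K$, so that $\eta|\zeta|\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\exp\bigl(\eta\sqrt v\,\zeta\,g(x,\sigma')\bigr)\le\exp(\eta^2Kv|g|)=\exp(\eta c_0\lambda v|g|).$$
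Thus $\mathbb E\exp(\eta(S_0(g)+R_0(g)))\le1$ for every test and all fixed inputs. Summing over the restrictions of the tests and using Jensen's inequality gives $\Phi_0\le D/\eta$. Put $B=1+D/\eta$.

*One round.* Write $v=v(x_t)$. The function $\hat\phi_\sigma$ is convex, vanishes at zero, and has subgradient $q_\sigma$ there. Hence $\psi_\sigma(z)=\hat\phi_\sigma(z)-q_\sigma z$ is convex and nonnegative. Symmetry of $\zeta$ gives
$$\Delta_t=\mathbb E\,\psi_{\sigma'}(\sqrt v\,\zeta)\ge\tfrac18\,4^{-k}\,\psi_\sigma(\pm2^k\sqrt v)\qquad(0\le k<K).$$
For $|z|\le1$, take the least $k\ge0$ with $2^k\sqrt v\ge|z|$. Convexity then gives
$$\psi_\sigma(c_0z)\le c_0\psi_\sigma(z)\le8c_0\Delta_t(1+4z^2/v).$$
Step 3 ensures $\sum_\sigma\sigma\,u_t(\sigma)q_\sigma=0$. Therefore
$$\sum_\sigma u_t(\sigma)\,\hat\phi_\sigma(-c_0\sigma Z_t)\le8c_0\Delta_t(1+4Z_t^2/v)\,\mathbf 1\{\Delta_t\le\Theta\}.$$

Let $\bar\phi_\sigma$ be the expectation of $\hat\phi_\sigma$ over the playouts of round $t$. By definition,
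$$\Phi_t-\Phi_{t-1}=\bar\phi_{\sigma_t}(z_t)-\mathbb E_{\sigma',\zeta}\,\bar\phi_{\sigma'}(\sqrt v\,\zeta).$$
Each term averaged in $\hat\phi_\sigma(z)$ has magnitude at most $|z|$. So $\mathbb E|\hat\phi_\sigma(z)-\bar\phi_\sigma(z)|\le|z|/(3N)$ for every fixed $z$. The two possible nonzero arguments $-c_0\sigma Z_t$, and the argument $\sqrt v\,\zeta$, are independent of the current playouts. Replacing $\bar\phi$ by $\hat\phi$ thus costs at most $1/N$ in expectation. Summing over the rounds gives
$$\mathbb E\Phi_N+\sum_t\mathbb E\Delta_t\le B+8c_0\sum_t\mathbb E\Bigl[\Delta_t\Bigl(1+\frac{4Z_t^2}{v(x_t)}\Bigr)\mathbf 1\{\Delta_t\le\Theta\}\Bigr]. \tag{6}$$

*From rounds to a fresh input.* Inserting a fresh example at a uniform position produces an i.i.d. sequence that is independent of the position. So expected performance on that example equals the average expected performance over the rounds. Since $\Phi_N\ge S_N(g)$,
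$$\mathbb E\operatorname{gain}(g,u)\le\lambda\,\mathbb E[|g|v]+\frac{\mathbb E\Phi_N}{c_0N}. \tag{7}$$

*Part (a).* Let $\varrho=\Pr(Z\ne0)$; the claim is trivial if $\varrho=0$. Discard the examples with label zero, and run the pass with $v\equiv v_0=1$ and $\Theta=\infty$. Since $40c_0\le1$, (6) gives $\mathbb E\Phi_N\le B$. Apply (7) to the conditional law given $Z\ne0$, and multiply by $\varrho$. Here $N-1$ is binomial with parameters $n$ and $\varrho$, so $\varrho\,\mathbb E[1/N]\le1/(n+1)$. This proves (a).

*Part (b).* Take $N=n+1$ and $\Theta=4B/(N\rho)$. Outside $A$ we have $\Delta_t=0$, so $A'\subseteq A$. Inequality (6) implies
$$\mathbb E\Phi_N+\Theta N\,\mathbb E\Pr(A')\le B+\Theta NM/160.$$
Both terms on the left are nonnegative. Hence $\mathbb E\Pr(A')\le\rho/4+M/160$ and $\mathbb E\Phi_N\le B(1+M/\rho)$. Substituting into (7) proves (b). ∎

## B Proof of the lower bound

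We describe rewards in $[-1,1]$. The map $r\mapsto(1+r)/(2H)$ moves them into $[0,1/H]$ and divides all suboptimalities by $2H$. Let $m=\lfloor d/2\rfloor-3\ge d/10$. A parameter $\alpha\le1/H$ is chosen below.

### B.1 Two priors

Choose $L=O(\log(dH))$ with $L\ge6$, $L\equiv2\pmod4$, and $mH\sqrt{2/L!}\le0.05$. Let $\chi$ be a uniform sign. Given $\chi$, let $\tau$ be the average of $L$ uniform signs conditioned on their product being $\chi$.

The conditional density of the signs is one plus $\chi$ times their product. So the moments of $\tau$ of order less than $L$ do not depend on $\chi$. On the other hand,
$$\mathbb E[|\tau|\mid\chi]=\tau_0+\chi\Gamma,\qquad \Gamma=\frac1L\binom{L-2}{L/2-1}2^{-(L-2)}\ge\frac1{\sqrt{2L^3}},$$
for a constant $\tau_0\in[0,1]$. To see this, let $S$ be the sum of the first $L-2$ signs. Averaging over the last two signs, weighted by their product, gives $\frac14(|S+2|+|S-2|-2|S|)=\mathbf 1\{S=0\}$. When $S=0$, the first $L-2$ signs have product one.

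Given $\chi$, draw independent copies $\tau_{h,j}$ for $h<H$ and $j\in[m]$. Write $\bar\tau_h=m^{-1}\sum_j|\tau_{h,j}|$.

### B.2 The instance

The actions are $\pm1$. Each step has $m$ engines, $M$ choosers, and two absorbing states $\top$ and $\bot$. The absorbing states pay $+1$ and $-1$, respectively, and the others pay zero. To *exit with tilt $\theta$* is to move to $\top$ with probability $(1+\theta)/2$ and to $\bot$ otherwise. From step $h$, such an exit is worth $\theta(H-h)$.

From engine $j$, action $a$ exits with tilt $\alpha a\tau_{h,j}$ with probability $1/H$. Otherwise it moves to a uniform engine. The average optimal value of the engines at step $h+1$ is therefore
$$W_{h+1}=\alpha\sum_{h<k<H}c_{h,k}\bar\tau_k,\qquad c_{h,k}=\Bigl(1-\frac1H\Bigr)^{k-h-1}\frac{H-k}H.$$
Define $W^0_{h+1}$ by replacing each $\bar\tau_k$ with $\tau_0$. Both numbers lie in $[0,\alpha(H-h)]$.

For $h<H$, let $\bar P_{h,a}$ be the following distribution on the four categories chooser, engine, $\top$, and $\bot$:

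- With probability $1/2$, select a chooser.
- With probability $1/4$, exit with tilt zero.
- With probability $1/4$, select an engine if $a=+1$, and exit with tilt $W^0_{h+1}/(H-h)$ if $a=-1$.

This distribution does not depend on $\tau$ or $\chi$. Starting from $U_H=0$, define
$$q_{h,+1}=\frac{U_{h+1}}2+\frac{W_{h+1}}4,\qquad q_{h,-1}=\frac{U_{h+1}}2+\frac{W^0_{h+1}}4,\qquad U_h=\max_aq_{h,a}.$$
By induction, $q_{h,a}$ and $U_{h+1}$ lie in $[0,\alpha(H-h)/2]$.

Independently at each step, declare a uniformly random quarter of the choosers *persistent*. A persistent chooser moves to a uniform persistent chooser with probability $1-1/H$. Otherwise it exits with tilt
$$\frac H{H-h}\Bigl(q_{h,a}-\Bigl(1-\frac1H\Bigr)U_{h+1}\Bigr),$$
whose magnitude is at most $\alpha H/2\le1$. Let $P^\circ_{h,a}$ be the resulting distribution on categories.

Every other chooser draws a category from $(4\bar P_{h,a}-P^\circ_{h,a})/3$ and moves to a uniform state in it. This is a probability distribution, because $4\bar P_{h,a}$ gives mass $2$ to the choosers and at least $1/2$ to each absorbing state.

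By backward induction, $Q_h^\star(s,a)=q_{h,a}$ at every chooser. Indeed, $\bar P_{h,a}$ and $P^\circ_{h,a}$ both give this value, and hence so does their affine combination. So $Q_h^\star$ belongs to the class of functions that, for each action, are constant on the choosers. This class has pseudo-dimension $2(m+3)\le d$.

The initial state is a uniform chooser. For each action, $\mu_h$ gives mass $1/(Cm)$ to each engine, $1/C$ to each absorbing state, and $(1-6/C)/(2M)$ to each chooser. A transition reaches a given engine with probability at most $1/m$, and a given chooser with probability at most $4/M$. Pushforward concentrability therefore holds for $C\ge14$.

### B.3 A good policy reveals the bit

For $h\le H/2$ and $H\ge4$, we have $\sum_kc_{h,k}\ge H/48$. Also $c_{h,k}=(1-1/H)^{-h}c_{0,k}$, where the first factor is at most $3$ and $c_{0,k}\le1$. Given $\chi$, the $\bar\tau_k$ are independent with variance at most $1/m$.

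Kolmogorov's inequality now shows that, except with probability $288^2/(\Gamma^2mH)$,
$$\chi\,(W_{h+1}-W^0_{h+1})\ge\alpha\Gamma H/96\qquad\text{for all }h\le H/2. \tag{8}$$
The exceptional probability is at most $0.01$ when $H$ exceeds an absolute constant. Under (8), action $\chi$ is better by at least $\alpha\Gamma H/384$ at every chooser in these steps.

Given a policy, form a guess $\hat\chi$ as follows. Pick a uniform step $h\le H/2$ and a uniform persistent chooser at that step, and draw an action from the policy there. Let $\mathrm{err}$ be the probability that $\hat\chi\ne\chi$, given the instance and the policy.

Under any policy, the trajectory stays among persistent choosers through step $h$ with probability $\frac14(1-1/H)^{h-1}\ge1/12$. It is then uniform among them. By (3) and (8), the suboptimality after rescaling is at least $c_1\alpha\Gamma H\cdot\mathrm{err}$, for an absolute constant $c_1>0$. Set
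$$\alpha=\frac{100\,\varepsilon}{c_1\Gamma H}.$$
The assumed bound on $\varepsilon$ ensures $\alpha\le1/H$. Under (8), an $\varepsilon$-optimal policy has $\mathrm{err}\le0.01$. A learner as in the theorem therefore gives
$$\Pr(\hat\chi\ne\chi)\le\tfrac13+0.01+0.01<0.36. \tag{9}$$

### B.4 The data hide the bit

Suppose there are $n\le CmH/(2\alpha^2)$ transitions per step. The guess is a randomized function of its *view*, which consists of the data and the selected chooser.

Generate the persistent sets by fixing them and then permuting the chooser names uniformly at each step. The view contains at most $2n+1$ choosers of each step. Given the earlier draws, each equals any particular chooser with probability at most $4/M$. Take $M$ to be a multiple of four, large enough that these choosers are distinct at every step with probability at least $0.99$. On this event their names are uniformly random distinct names, independent of everything else in the view.

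For either value of $\chi$, the view is thus within total variation distance $0.01$ of an ideal view in which the names are always generated this way. In the ideal view, a transition from a chooser has category distribution $\bar P_{h,a}$. Only the directions of the exits from engines depend on $\tau$.

Condition on everything else. Let $N$ be the number of exits from engine $j$ at step $h$. Multiplying each direction by its action gives signs $z_1,\dots,z_N$. Given $\tau_{h,j}$, their density relative to the uniform distribution is
$$\prod_i(1+\alpha\tau_{h,j}z_i)=\sum_{S\subseteq[N]}(\alpha\tau_{h,j})^{|S|}\prod_{i\in S}z_i.$$
After averaging over $\tau_{h,j}$, the terms with $|S|<L$ agree under the two values of $\chi$. Each remaining coefficient differs by at most $2\alpha^{|S|}$. By orthogonality and Cauchy–Schwarz, the total variation distance is at most $\bigl(\sum_{k\ge L}\binom Nk\alpha^{2k}\bigr)^{1/2}$.

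The count $N$ is binomial with parameters $n$ and $2/(CmH)$. Hence $\mathbb E\binom Nk\alpha^{2k}\le1/k!$, and the expected distance is at most $\sqrt{2/L!}$. Given $\chi$, different pairs $(h,j)$ contribute independently. So the two ideal views are within $0.05$ of each other, and the two actual views are within $0.07$.

Any guess then errs with probability at least $0.465$, contradicting (9). We conclude that
$$n>\frac{CmH}{2\alpha^2}=\Omega\Bigl(\frac{CdH^3}{\varepsilon^2\log^3(dH)}\Bigr).\qquad∎$$

## References

- P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT, 2024.
- M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
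- C. Daskalakis and N. Golowich. Is efficient PAC learning possible with an oracle that responds "Yes" or "No"? COLT, 2024.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- D. J. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. NeurIPS, 2015.
- D. P. Foster and R. V. Vohra. Asymptotic calibration. *Biometrika*, 1998.
- Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. STOC, 1997.
- Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- H. Liu, B. Snyder, and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
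- P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, and N. Jiang. Model selection for off-policy evaluation: New algorithms and experimental protocol. NeurIPS, 2025.
- P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026a.
- P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026b.
- A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. NeurIPS, 2012.
- C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.
- V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
- T. Xie and N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.
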